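\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\bs}{\boldsymbol}
\newcommand{\I}{\mathbf I}

\begin{document}
\title{A Short Convergence Proof for Multi-Stage Distributed Average Tracking in Expectation With Delay and Packet-Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the multi-stage distributed average tracking theorem of Chen, Chen, Guo, Hua, and Chen. The setting is a connected undirected network of discrete-time integrators with a constant input delay and packet-drops that are independent of the past. The references have convergent expectations, and their noise variances are bounded above and away from zero. The theorem states that, for suitable gains, the expected states converge, with a stationary error that decays geometrically in the number of stages. The proof treats the reference as stage zero of the cascade. One recursion then covers all the predictors, and one induction covers all the stages. Neither the general stability theory of Kalman filters nor an augmented system of increments is needed. The same argument applies to a larger set of gains than the original one. A numerical example shows that the error bound is attained.
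\end{abstract}

\section{Introduction}

In distributed average tracking (DAT), each agent of a network observes one reference signal and tries to follow the average of all of them by talking to its neighbors. When the observations are noisy, the inputs act late, and the links lose packets, the agents need filters and predictors in addition to a consensus rule. The closed loop then has many interacting parts. This paper considers one such loop and shows that its expected behavior can be determined one part at a time, in a few lines each.

Consensus-based and proportional-integral DAT algorithms go back to \cite{spanos} and \cite{freeman}, and the field is surveyed in \cite{kia}. Franceschelli and Gasparri \cite{fg} introduced a cascade of consensus filters whose stationary error is controlled by the number of stages. An accelerated cascade was later developed in \cite{sebastian}. The tolerance of a DAT algorithm to communication delay is examined in \cite{moradian}. Removing an input delay by prediction is a classical idea \cite{artstein}, which is applied in \cite{xu} to consensus with packet-drops. Chen \emph{et al.} \cite{chen} equipped the cascade of \cite{fg} with Kalman filters and predictors. Their main result, \cite[Theorem~1]{chen}, bounds the expected stationary error under delay, packet-drops, and reference noise together.

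The only proof of that theorem known to the present author is the original one. It obtains the stability of the filters from a general theorem on uniformly observable and controllable systems \cite{karvonen}. It then expands the predictions, passes to time increments, and stacks the increments of the first-stage state and of two prediction errors into a system of dimension $3N$, where $N$ is the number of agents. After locating the spectrum of that system, it returns to the original variables to identify the limit. The later stages are left to analogy.

This paper proves the whole theorem, including the existence of the limit at every stage, with three simplifications. First, the factor that multiplies the Kalman error at each step is bounded directly, so no Gramian appears. Second, the true reference is made stage zero, so the two kinds of predictor share one error recursion and the first stage is no longer special. Third, each expected state is compared with its claimed limit instead of its previous value, so the existence and the value of the limit come from a single contraction. Nothing beyond elementary probability and the spectral theorem is quoted.

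The algorithm, the stationary formula, and the error bound are due to \cite{chen}, building on \cite{fg}. Three ingredients are also retained from \cite{chen}: the expected Laplacian, the equality of the one-step and multi-step errors of the state predictor, and the final eigenvalue estimate. That process noise makes a Kalman filter forget its initial state is well known; see \cite{karvonen,kozdoba}.

Section~\ref{sec:prel} collects notation and two elementary facts. Sections~\ref{sec:prob} and~\ref{sec:alg} set out the model and the algorithm. Section~\ref{sec:conv} contains the proof, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} sums up.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}
Time is $k=0,1,2,\dots$, and $o(1)$ stands for a deterministic sequence that tends to zero as $k\to\infty$. Bold symbols collect the $N$ agents' variables, as in $\bs r=[r_1,\dots,r_N]^{\mathrm T}$. The identity matrix is $\I$, the all-ones vector is $\bs 1_N$, and $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm. Equation numbers cited from \cite{chen} refer to its arXiv version.

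\subsection{Graph Theory}
Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Edge weights $a_{ij}=a_{ji}>0$ define the symmetric Laplacian $(L\bs f)_i=\sum_{j\in\mathcal N_i}a_{ij}(f_i-f_j)$ and the maximum degree $d_{\max}=\max_i\sum_{j\in\mathcal N_i}a_{ij}$. Since $(f_i-f_j)^2\le 2f_i^2+2f_j^2$,
\[
0\le \bs f^{\mathrm T}L\bs f=\sum_{\{i,j\}\in\mathcal E}a_{ij}(f_i-f_j)^2\le 2d_{\max}\|\bs f\|_2^2 .
\]
By connectivity, the sum vanishes exactly on the multiples of $\bs 1_N$. The eigenvalues of $L$ therefore satisfy
\begin{equation}\label{eq:spec}
0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le 2d_{\max}.
\end{equation}

\subsection{Perturbed Contractions}
The following fact is standard.

\begin{lemma}\label{lem:contr}
If $\|A\|_2<1$ and $\bs\zeta(k+1)=A\bs\zeta(k)+o(1)$, then $\bs\zeta(k)\to0$.
\end{lemma}
\begin{IEEEproof}
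Fix $\eta>0$. For all large $k$ the perturbation has norm at most $(1-\|A\|_2)\eta$, so
\[
\|\bs\zeta(k+1)\|_2-\eta\le\|A\|_2\,\bigl(\|\bs\zeta(k)\|_2-\eta\bigr).
\]
Iterating gives $\limsup_{k\to\infty}\|\bs\zeta(k)\|_2\le\eta$.
\end{IEEEproof}

\section{Problem Description}
\label{sec:prob}

The model is that of \cite{chen}. The agents are the nodes of $\mathcal G$, and each of them runs $n$ integrators, called stages:
\begin{equation}\label{eq:plant}
\bs x^p(k+1)=\bs x^p(k)+\bs u^p(k),\qquad p=1,\dots,n.
\end{equation}
Inputs are indexed by the time at which they act, as in the closed-loop system \cite[(10)]{chen} for which the theorem is stated. An input delay of $\tau\ge1$ steps thus means that $\bs u^p(k)$ uses no state or reference measurement taken after time $k-\tau$.

For neighbors $i$ and $j$, let $\theta_{ij}(k)=0$ if the packet between them at step $k$ is lost, and $\theta_{ij}(k)=1$ otherwise. A loss has probability $p_{ij}=p_{ji}<1$. Define the random Laplacian by
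\[
(\widetilde L(k)\bs f)_i=\sum_{j\in\mathcal N_i}\theta_{ij}(k)(f_i-f_j).
\]
Its expectation $\overline L$ is the Laplacian of $\mathcal G$ with weights $1-p_{ij}>0$. From now on, $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\overline L$, and $\overline d_{\max}$ is the maximum degree for these weights.

The reference $r_i$ of agent $i$ and its measurement $z_i$ obey
\begin{equation}\label{eq:ref}
\begin{split}
r_i(k+1)&=r_i(k)+v_i(k)+w_i(k),\\
z_i(k)&=h_ir_i(k)+\vartheta_i(k).
\end{split}
\end{equation}
Here $h_i>0$, the input $v_i$ is known to the agent, and $w_i(k)$ and $\vartheta_i(k)$ are independent zero-mean Gaussian noises with variances $\phi_i(k)$ and $\psi_i(k)$.

\begin{assumption}[\cite{chen}]\label{ass}
\begin{enumerate}
\item[(i)] The limit $\bs r^*\triangleq\lim_{k\to\infty}\E[\bs r(k)]$ exists.
\item[(ii)] There are positive constants with $\rho_1\le\phi_i(k)\le\rho_2$ and $\mu_1\le\psi_i(k)\le\mu_2$ for all $i$ and $k$.
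\end{enumerate}
\end{assumption}

The usual probabilistic conventions, which are implicit in \cite{chen}, are in force. The initial data and the inputs $v_i(k)$ have finite expectations. The noises are independent of the initial data. The matrix $\widetilde L(k)$ is independent of the \emph{past}, meaning the initial data together with all packet-drops, noises, and reference inputs before time $k$.

Write $\bar r(k)=\frac1N\sum_i r_i(k)$. Given a tolerance $\delta>0$, the goal is
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\bigl|\E[x_i^n(k)-\bar r(k)]\bigr|\le\delta,\qquad i=1,\dots,N.
\end{equation}

\section{Algorithm Design}
\label{sec:alg}

This section restates the algorithm \cite[(6)--(11)]{chen}; only the notation is changed. Each agent estimates its reference by a Kalman filter. With the index $i$ suppressed, the filter is
\begin{equation}\label{eq:kf}
\begin{split}
K(k+1)&=\frac{h\,(P(k)+\phi(k))}{h^2(P(k)+\phi(k))+\psi(k+1)},\\
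c(k)&=1-hK(k+1),\\
P(k+1)&=c(k)\,(P(k)+\phi(k)),\\
\hat r(k+1)&=c(k)\,(\hat r(k)+v(k))+K(k+1)z(k+1).
\end{split}
\end{equation}

Now regard the reference as stage zero. Each stage has a state $\bs x^p$, an input $\bs u^p$, an observed value $\bs y^p$, and a predictor gain $g_p$, where
\begin{gather*}
\bs x^0=\bs r,\qquad \bs u^0=\bs v,\qquad \bs y^0=\hat{\bs r},\qquad g_0=k_r,\\
\bs y^p=\bs x^p,\qquad g_p=k_x\qquad(p=1,\dots,n).
\end{gather*}
The reference predictor and the state predictors then have the same form. For $p=0,\dots,n$ and $1\le l<\tau$,
\begin{align}
\hat{\bs x}^p(k+1|k)&=(1-g_p)\,\hat{\bs x}^p(k|k-1)\nonumber\\
&\quad+g_p\,\bs y^p(k)+\bs u^p(k),\label{eq:pred1}\\
\hat{\bs x}^p(k+l+1|k)&=\hat{\bs x}^p(k+l|k)+\bs u^p(k+l).\label{eq:pred2}
\end{align}
For $p=1,\dots,n$ and $k\ge\tau$, the control input, with gains $\alpha,\epsilon>0$, is
\begin{equation}\label{eq:ctrl}
\begin{split}
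\bs u^p(k)&=\alpha\,\hat{\bs x}^{p-1}(k|k-\tau)\\
&\quad-\bigl(\alpha\I+\epsilon\widetilde L(k)\bigr)\hat{\bs x}^p(k|k-\tau).
\end{split}
\end{equation}

The initial data are $\bs x^p(0)$, $\hat{\bs x}^p(0|-1)$, $\hat{\bs r}(0)$, $P_i(0)\ge0$, and the control inputs before time $\tau$. They are arbitrary and may be random. By construction, $\hat{\bs x}^p(k|k-\tau)$ is a function of the past, so it is independent of $\widetilde L(k)$. All states, estimates, and predictions have finite expectations, since they obey linear recursions with bounded coefficients.

\section{Convergence Analysis}
\label{sec:conv}

The analysis follows the signal from the filter through the predictors to the stages. The first step is to show that the bias of the filter vanishes.

\begin{lemma}\label{lem:kf}
Under Assumption~\ref{ass}(ii), $\E[\bs r(k)-\hat{\bs r}(k)]\to0$.
\end{lemma}
\begin{IEEEproof}
Fix an agent. By induction $P(k)\ge0$, and
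\[
0<c(k)=\frac{\psi(k+1)}{h^2(P(k)+\phi(k))+\psi(k+1)}\le q,
\]
where $q\triangleq\mu_2/(h^2\rho_1+\mu_2)<1$. By \eqref{eq:ref} and \eqref{eq:kf}, the error $\xi=r-\hat r$ satisfies
\begin{equation}\label{eq:A}
\xi(k+1)=c(k)\bigl(\xi(k)+w(k)\bigr)-K(k+1)\vartheta(k+1).
\end{equation}
So $\xi(k)$ equals $c(k-1)\cdots c(0)\xi(0)$ plus a linear combination of noises. That combination has mean zero, because its coefficients are bounded and depend on no random variable other than $P(0)$. Hence $|\E[\xi(k)]|\le q^k\,\E|\xi(0)|\to0$.
\end{IEEEproof}

Let $\bs m^p(k)\triangleq\E[\bs x^p(k)]$. Since the process noise has mean zero, \eqref{eq:plant} and \eqref{eq:ref} give the same law at every stage:
\begin{equation}\label{eq:mean}
\bs m^p(k+1)=\bs m^p(k)+\E[\bs u^p(k)],\qquad p=0,\dots,n.
\end{equation}
The next lemma uses this to remove the delay.

\begin{lemma}\label{lem:pred}
If Assumption~\ref{ass}(ii) holds and $k_x,k_r\in(0,2)$, then
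\[
\E[\hat{\bs x}^p(k|k-\tau)]=\bs m^p(k)+o(1),\qquad p=0,\dots,n.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:pred2} and \eqref{eq:mean}, the difference
\[
\bs e(k)\triangleq\bs m^p(k+l)-\E[\hat{\bs x}^p(k+l|k)]
\]
is the same for all $l=1,\dots,\tau$. Take $l=1$ and subtract the expectation of \eqref{eq:pred1} from \eqref{eq:mean}:
\begin{equation}\label{eq:B}
\bs e(k)=(1-g_p)\,\bs e(k-1)+g_p\,\E[\bs x^p(k)-\bs y^p(k)].
\end{equation}
The last term is zero for $p\ge1$, and it is $o(1)$ for $p=0$ by Lemma~\ref{lem:kf}. Since $|1-g_p|<1$, Lemma~\ref{lem:contr} gives $\bs e(k)\to0$. With $l=\tau$, this is the claim.
\end{IEEEproof}

The theorem can now be proved. Put $\bar r^*\triangleq\frac1N\sum_ir_i^*$ and $\widetilde{\bs r}^*\triangleq\bs r^*-\bar r^*\bs 1_N$.

\begin{theorem}\label{thm}
Consider the system of Sections~\ref{sec:prob} and~\ref{sec:alg} on a connected undirected graph, under Assumption~\ref{ass}. Suppose that $\alpha,\epsilon>0$ and
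\begin{equation}\label{eq:old}
\epsilon<\frac1{2\overline d_{\max}},\quad \alpha<1-\epsilon\overline d_{\max},\quad k_x,k_r\in(0,1),
\end{equation}
or, more generally,
\begin{equation}\label{eq:new}
\alpha+\epsilon\lambda_N<2,\qquad k_x,k_r\in(0,2).
\end{equation}
Then, for each stage $p$, the limit $\bs x^{p,*}\triangleq\lim_{k\to\infty}\E[\bs x^p(k)]$ exists and equals $\alpha^p(\alpha\I+\epsilon\overline L)^{-p}\bs r^*$. Moreover,
\begin{equation}\label{eq:bound}
\bigl\|\bar r^*\bs 1_N-\bs x^{n,*}\bigr\|_2\le\Bigl(\frac{\alpha}{\alpha+\epsilon\lambda_2}\Bigr)^{n}\|\widetilde{\bs r}^*\|_2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Condition \eqref{eq:old} gives $\alpha<1$ and, by \eqref{eq:spec}, $\epsilon\lambda_N<1$, so it implies \eqref{eq:new}. Under \eqref{eq:new}, the symmetric matrix $B\triangleq\alpha\I+\epsilon\overline L$ has its eigenvalues in $(0,2)$, so $\|\I-B\|_2<1$. Let $S\triangleq\alpha B^{-1}$.

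The claim $\bs m^p(k)\to S^p\bs r^*$ is proved by induction on $p$. For $p=0$ it is Assumption~\ref{ass}(i). For $p\ge1$, take expectations in \eqref{eq:ctrl}. The independence of $\widetilde L(k)$ from the past and Lemma~\ref{lem:pred} give
\[
\E[\bs u^p(k)]=\alpha\,\bs m^{p-1}(k)-B\bs m^p(k)+o(1).
\]
By the induction hypothesis, $\alpha\,\bs m^{p-1}(k)\to\alpha S^{p-1}\bs r^*=BS^p\bs r^*$. Thus \eqref{eq:mean} becomes
\begin{equation}\label{eq:C}
\begin{split}
&\bs m^p(k+1)-S^p\bs r^*\\
&\qquad=(\I-B)\bigl(\bs m^p(k)-S^p\bs r^*\bigr)+o(1),
\end{split}
\end{equation}
and Lemma~\ref{lem:contr} completes the induction.

Finally, $S\bs 1_N=\bs 1_N$, so $\bs x^{n,*}-\bar r^*\bs 1_N=S^n\widetilde{\bs r}^*$. The vector $\widetilde{\bs r}^*$ lies in $\bs 1_N^\perp$. On this invariant subspace the symmetric matrix $S$ has the eigenvalues $\alpha/(\alpha+\epsilon\lambda_i)$, $i\ge2$, and hence has norm $\alpha/(\alpha+\epsilon\lambda_2)$. This proves \eqref{eq:bound}.
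\end{IEEEproof}

Under \eqref{eq:old}, Theorem~\ref{thm} is \cite[Theorem~1]{chen} together with the stationary formula \cite[Lemma~3]{chen}. (The $\limsup$ written in the former acts on a constant.) Since $\lambda_2>0$, the goal \eqref{eq:goal} is met once $n$ is large enough, whatever the delay.

The shorter route also avoids two steps of the original proof that need repair. The recursion \cite[(19)]{chen} for the reference prediction error omits the Kalman innovation; here the effect of the filter is carried by the last term of \eqref{eq:B}. Also, after \cite[(29)]{chen} the existence of the limit is inferred from the decay of the increments, which by itself does not imply convergence; here it follows from \eqref{eq:C}.

Like the original statement, Theorem~\ref{thm} concerns the norm of the expected error. Although \cite{chen} calls this tracking in mean square, the second moment of the error cannot in general be made small. Indeed, let $\bs v$ be deterministic, and let the packet-drops, noises, and initial data be mutually independent. Then $\bar r(k+1)-x_i^n(k+1)$ is the sum of $\frac1N\sum_jw_j(k)$ and a variable independent of it. Its second moment is therefore at least $\rho_1/N$ for every $n$.

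\section{Numerical Example}
\label{sec:ex}

The network simulated in \cite{chen} can be evaluated in closed form. It is the path on four nodes with $p_{ij}=\frac12$ on every edge, and the gains are $\epsilon=\frac18$ and $\alpha=k_x=k_r=\frac12$. Here $\overline d_{\max}=1$, so \eqref{eq:old} holds. The eigenvalues of $\overline L$ are $0$, $1-\frac{\sqrt2}2$, $1$, and $1+\frac{\sqrt2}2$, which gives
\[
\frac{\alpha}{\alpha+\epsilon\lambda_2}=\frac{8}{10-\sqrt2}\approx0.932 .
\]
The factor in \eqref{eq:bound} is about $0.49$ for $n=10$ and about $8.5\times10^{-4}$ for $n=100$.

If $\widetilde{\bs r}^*=[1,\ \sqrt2-1,\ 1-\sqrt2,\ -1]^{\mathrm T}$, then $\overline L\widetilde{\bs r}^*=\lambda_2\widetilde{\bs r}^*$, and \eqref{eq:bound} is an equality for every $n$. An eigenvector for $\lambda_2$ gives equality on any other connected graph as well, so the factor cannot be improved.

\section{Conclusion}
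\label{sec:concl}

This paper has reduced the multi-stage DAT theorem of \cite{chen} to three first-order recursions: \eqref{eq:A} for the filter, \eqref{eq:B} for the predictors, and \eqref{eq:C} for the stages. For the model of Section~\ref{sec:prob} under Assumption~\ref{ass}, the proof makes two points visible.
\begin{itemize}
\item The expected prediction errors obey a recursion that involves neither the delay nor the control law, and the packet-drops affect the expected states only through $\overline L$.
\item It is enough that each recursion contracts on its own. This yields convergence of the expected states, and the bound \eqref{eq:bound}, on the larger set of gains \eqref{eq:new}.
\end{itemize}

\end{document}
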